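\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,cite,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Which Matrices Do Convex and Strongly Convex Programs Recover from Incomplete and Corrupted Entries?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex and strongly convex programs for matrix completion (MC) and robust principal component analysis (RPCA) are known to be exact under incoherence assumptions. We replace these assumptions by a condition that is necessary and sufficient for every individual matrix, up to one logarithmic factor. Suppose that the entries of an $n\times n$ matrix $M$ are observed with probability $p$, and that each observation is corrupted with probability $\rho\le\rho_s<1/2$. Let
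$$\Phi_\rho(M)=\min_{Y\in\partial\|M\|_*}\big(\|Y\|_{\infty,2}^2+\rho n\|Y\|_\infty^2\big),$$
where $\|Y\|_{\infty,2}$ is the largest norm of a row or column. If $p\gtrsim\Phi_\rho(M)\log n$, the convex program recovers $M$ with high probability, whatever the values of the errors. If $p\lesssim\Phi_\rho(M)$, then with probability more than one half it fails for all nonzero error values and every tuning parameter. As a consequence, a random positive semidefinite matrix of rank $r\ge\log n$ is recovered from $O(nr\log n)$ entries of which a constant fraction is corrupted, where earlier guarantees need at least $nr^2$. We prove corresponding conditions for the strongly convex program, and we determine its critical penalty parameter in RPCA up to a constant factor.
\end{abstract}

\section{Introduction}

Many data matrices have low rank but are seen only in part, with some of the entries grossly wrong. Nuclear norm minimization can restore such a matrix exactly \cite{CR,CT,CLMW,CSPW}. The general theorems to this effect assume that the matrix is incoherent, and they say nothing about a given matrix that violates the assumption.

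Zhang, Cai, Cheng and Zhu \cite{ZCCZ} proved that, under the same assumptions, exactness survives the addition of a small strongly convex term. Such a term moves the subgradients of the objective. This suggests that recovery is governed by the position of the whole subdifferential, and not by the one subgradient on which incoherence is imposed. We show that this is the case, for both the convex and the strongly convex program.

\subsection{Convex programming}

Let $M=U\Sigma V^*\in\mathbb{R}^{n_1\times n_2}$ have rank $r\ge1$, and let $n=\max\{n_1,n_2\}\ge2$. Each entry is observed with probability $p$, and each observed entry is corrupted with probability $\rho$, all independently. Write $O$ for the observed set, $\Omega\subset O$ for the corrupted set, and $\Gamma=O\setminus\Omega$. The data are $O$ and $D=\cP_OM+S_0$, where $S_0$ is supported in $\Omega$. The standard program is
\begin{equation}\label{cvx}
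\mathrm{minimize:}\ \ \|L\|_*+\lambda\|S\|_1\qquad\mathrm{subject~to:}\ \ \cP_OL+S=D.
\end{equation}
MC is the case $\rho=0$, and RPCA is the case $p=1$.

For MC the relevant quantity is the largest leverage score $\nu(M)$, the largest squared norm of a row of $U$ or $V$. Following \cite{Gross,Chen,DC}, Hariri \cite{Hariri} and Yan et al.\ \cite{Yan} recently proved that $p\gtrsim\nu(M)\log n$ suffices, which is optimal in the worst case.

With a constant fraction of errors, the known guarantees \cite{CLMW,CJSC,Li} also require \emph{joint incoherence}, a bound on the entries of $UV^*$. The sampling rate in \cite{Li} is $p\gtrsim(\nu(M)+n\|UV^*\|_\infty^2)\log^2n$. Every positive semidefinite matrix has $\|UV^*\|_\infty\ge r/n$. For covariance, Gram and kernel matrices these results therefore need $nr^2$ entries, and they stop at rank $\sqrt n$ even when $p=1$. Chen \cite{Chen} showed that joint incoherence cannot simply be dropped unless the planted clique problem is easy, and failure conditions for \eqref{cvx} are known for cluster matrices \cite{VOH}. To our knowledge, no criterion has been available that separates the recoverable matrices from the others.

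\subsection{Strongly convex programming}

Thresholding algorithms such as those of \cite{CCS,Wright} solve instances of
\begin{equation}\label{scvx}
\begin{aligned}
&\mathrm{minimize:}&&\|L\|_*+\frac1{2\tau}\|L\|_F^2+\lambda\|S\|_1+\frac1{2\tau}\|S\|_F^2\\
&\mathrm{subject~to:}&&\cP_OL+S=D,
\end{aligned}
\end{equation}
which has a smooth dual. We allow $\tau\in(0,\infty]$, so that \eqref{cvx} is included. In practice these algorithms are faster for smaller $\tau$, so one wants the least $\tau$ that preserves exactness. An abstract criterion for exact regularization is given in \cite{FT}. Sufficient values of $\tau$ are given in \cite{ZCCZ} under incoherence, and in \cite{LY} under a restricted isometry property, which entry sampling does not have.

\subsection{Contributions and organization}

The central quantity of this paper is
\begin{equation}\label{Phi}
\Phi_\rho(M):=\min_{Y\in\partial\|M\|_*}\Big(\|Y\|_{\infty,2}^2+\rho n\|Y\|_\infty^2\Big).
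\end{equation}
It is the value of a deterministic semidefinite program. Our contributions are as follows.

Firstly, for every $M$ and every $\rho\le\rho_s<1/2$, the sampling threshold of \eqref{cvx} lies between $\Phi_\rho(M)/260$ and $C\Phi_\rho(M)\log n$ (Theorem \ref{thm:threshold}). The upper bound uses a value of $\lambda$ that does not depend on $M$, and it lets an adversary choose the errors after seeing $O$ and $\Omega$. The lower bound holds for the most favourable errors and the most favourable $\lambda$. Since $\Phi_0=\nu$, the case $\rho=0$ contains the optimal MC theorem.

Secondly, we prove sufficient and necessary conditions of the same form for finite $\tau$ (Theorems \ref{thm:suff} and \ref{thm:nec}). In RPCA with a fixed corruption rate, we find the critical $\tau$ of each pair $(M,S_0)$ within a constant factor (Theorem \ref{thm:tau}). For square matrices with entries of order one it is $O(\sqrt n)$, while the bound in \cite{ZCCZ} is typically of order $n$.

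Thirdly, $\Phi_\rho$ is polynomially smaller than the joint incoherence bound for random positive semidefinite matrices and for matrices with heavy-tailed factors. Thus \eqref{cvx} is exact far outside the range known before.

Section 2 collects notation and earlier results. Section 3 contains the theorems, their proofs and the examples. Section 4 concludes.

\section{Preliminaries}

\subsection{Notations}

We write $X^*$ for the transpose and $\ip XY=\mathrm{trace}(X^*Y)$. The spectral, nuclear and Frobenius norms are $\|X\|$, $\|X\|_*$ and $\|X\|_F$. The norms $\|X\|_1$ and $\|X\|_\infty$ are entrywise. A \emph{line} is a row or a column, and $\|X\|_{\infty,2}$ is the largest Euclidean norm of a line of $X$. Thus $\|X\|_\infty\le\|X\|_{\infty,2}\le\|X\|$. For a position $e=(i,j)$, $E_e$ is the corresponding matrix unit. The projection $\cP_\Theta$ keeps the entries in $\Theta$, and $\Theta\sim Ber(q)$ means that each position lies in $\Theta$ independently with probability $q$. Inside proofs, $C$ is an absolute constant that may change from line to line.

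Two orthogonal projections $P_1$ on $\mathbb{R}^{n_1}$ and $P_2$ on $\mathbb{R}^{n_2}$ define a \emph{tangent projection}
$$\cQ X=P_1X(I-P_2)+XP_2,\qquad \cQ^\perp X=(I-P_1)X(I-P_2).$$
Its \emph{leverage} is the largest diagonal entry of $P_1$ or $P_2$. The choice $P_1=UU^*$, $P_2=VV^*$ is denoted by $\cP_{\mathrm T}$. Its leverage is $\nu(M)\ge1/n$.

The subdifferential of $\|L\|_*+\frac1{2\tau}\|L\|_F^2$ at $M$ and its support function are
$$\cG_\tau=\Big\{UV^*+\tfrac1\tau M+W:\ \cP_{\mathrm T}W=0,\ \|W\|\le1\Big\},\qquad g_\tau(H)=\max_{Y\in\cG_\tau}\ip YH .$$
In particular $\cG_\infty=\partial\|M\|_*$. Each line of $W$ is orthogonal to the corresponding line of $UV^*+\frac1\tau M$. Hence
\begin{equation}\label{lev}
\|UV^*\|_\infty\le\nu(M)=\|UV^*\|_{\infty,2}^2\le\|Y\|_{\infty,2}^2\qquad\text{for all }Y\in\cG_\infty .
\end{equation}
By first order optimality, $(M,S_0)$ solves \eqref{scvx} if and only if there is a matrix $\Lambda$ with
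\begin{equation}\label{kkt}
\Lambda\in\cG_\tau,\qquad \Lambda=\cP_O\Lambda,\qquad \Lambda-\tfrac1\tau S_0\in\lambda\,\partial\|S_0\|_1 .
\end{equation}

\subsection{Existing results}

The following assumption and two theorems are recalled only for comparison.

\begin{assumption}[Incoherence]\label{inc}
(a) The rows of $U$ and $V$ have squared norms at most $\mu r/n_1$ and $\mu r/n_2$ respectively. (b) $\|UV^*\|_\infty\le\sqrt{\mu r/(n_1n_2)}$.
\end{assumption}

\begin{theorem}[\cite{Hariri,Yan}]\label{thm:mc}
Let $n_1=n_2=n$ and let Assumption \ref{inc}(a) hold. If $p\ge C\mu r\log(2n)/n$, then with probability at least $1-n^{-3}$, $M$ is the unique minimizer of $\|L\|_*$ subject to $\cP_OL=\cP_OM$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 6]{ZCCZ}}]\label{thm:zccz}
Let $n_1=n_2=n$, $p=1$ and $\lambda=1/\sqrt n$. Let Assumption \ref{inc} hold with $\mu r\le cn/\log^2n$, and let the support $\Omega$ of $S_0$ be a uniformly random set of a given size at most $cn^2$. Then $(M,S_0)$ is the unique solution of \eqref{scvx} with probability $1-O(n^{-10})$, provided that
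$$\tau\ge\frac{2\|\cP_\Gamma D\|_\infty+\lambda\|\cP_\Omega(M-S_0)\|_F}{\lambda(1-\lambda)} .$$
\end{theorem}

The proofs use four standard inequalities. In (I1) and (I2) the $v_t$ are independent centred random vectors in a Euclidean space.
\begin{itemize}
\item[(I1)] \cite[Theorem 4.1]{Pinelis} For $s\ge2$,
$\|\sum v_t\|_{L^s}\le C\sqrt s\,(\sum\E\|v_t\|^2)^{1/2}+Cs\,\big\|\max_t\|v_t\|\big\|_{L^s}$.
\item[(I2)] \cite{Bousquet} Suppose that $\|v_t\|\le R$ and $\sum\E\ip{v_t}{x}^2\le\sigma^2$ for all unit vectors $x$. Then, with probability at least $1-e^{-u}$, $\|\sum v_t\|\le2\E\|\sum v_t\|+\sigma\sqrt{2u}+2Ru$.
\item[(I3)] \cite{Tropp} Let $X_t$ be independent centred $n_1\times n_2$ matrices with $\|X_t\|\le R$ and $\|\sum\E X_tX_t^*\|,\|\sum\E X_t^*X_t\|\le\sigma^2$. Then, with probability at least $1-2ne^{-u}$, $\|\sum X_t\|\le C(\sigma\sqrt u+Ru)$.
\item[(I4)] \cite[Corollary 3.12]{BvH} Let $\Xi\in\mathbb{R}^{n_1\times n_2}$ have independent entries equal to $1$ and $-1$ with probability $\eta$ each, and to $0$ otherwise. Then, with probability at least $1-n^{-12}$, $\|\Xi\|\le C(\sqrt{n\eta}+\sqrt{\log n})$.
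\end{itemize}

\section{Main results}

Throughout this section we fix $\rho_s\in(0,1/2)$, assume $0\le\rho\le\rho_s$, and put
$$\varepsilon:=(1-2\rho_s)/3 .$$
The necessary conditions come from averaging the certificate \eqref{kkt} over the sample, which yields a subgradient with small lines and small entries. For sufficiency we must go back from any such subgradient to the sample.

\subsection{Matrix completion from corrupted data}

The usual certificates start from $UV^*$, the centre of the subdifferential, where there is room to absorb the sampling error. A minimizer in \eqref{Phi} may have $\|W\|=1$, which leaves no such room. We create room by enlarging the tangent space. This is possible because the enlarged space is automatically incoherent.

\begin{lemma}\label{lem:enlarge}
Let $Y\in\cG_\tau$. Let $\cQ$ be the tangent projection defined by the left and right singular spaces of $Y$ for the singular values larger than $1/2$. Then $\cQ$ has leverage at most $4\|Y\|_{\infty,2}^2$, and
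$$g_\tau(H)\ge\ip YH+\tfrac12\|\cQ^\perp H\|_*\qquad\text{for all }H .$$
\end{lemma}

\begin{proof}
We have $P_1\preceq4YY^*$ and $P_2\preceq4Y^*Y$. Comparing diagonals gives the first claim.

Write $Y=UV^*+\frac1\tau M+W_1+W_2$, where $W_1$ collects the singular values of $W$ larger than $1/2$. The range of $P_1$ is the orthogonal sum of the column spaces of $M$ and $W_1$, and similarly for $P_2$. So $W_2=\cQ^\perp W_2$ and $\|W_2\|\le1/2$. Choose $W_3=\cQ^\perp W_3$ with $\|W_3\|\le1/2$ and $\ip{W_3}H=\frac12\|\cQ^\perp H\|_*$. The matrices $M$, $W_1$ and $W_2+W_3$ have mutually orthogonal column spaces and mutually orthogonal row spaces, and the last two have norm at most one. Hence $Y+W_3\in\cG_\tau$, which proves the second claim.
\end{proof}

The next lemma transfers a fixed matrix to a random set of entries. The construction in its proof is a symmetrized version of the golfing scheme of \cite{Gross}. This construction, and the idea of treating degree $k$ with $k$ batches and a moment of order $(\log n)/k$, are due to Yan et al.\ \cite{Yan}, who apply them to $UV^*$. We need an arbitrary starting matrix and a bound on the entries of the certificate, so we give a full proof.

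\begin{lemma}\label{lem:sample}
There is an absolute constant $C_0$ with the following property. Let $\cQ$ have leverage at most $\nu$, where $\nu\ge1/n$, and let $\Theta\sim Ber(q)$ with $q\ge C_0\nu\log n$. For a fixed matrix $Z$ put
$$a=\|Z\|_\infty,\qquad b=\|Z\|_{\infty,2},\qquad \beta=b\sqrt{\frac{\log n}q}+a\,\frac{\log n}q .$$
Then
\begin{equation}\label{sample}
\E\sup_{\|H\|_1\le1}\Big\{\ip ZH-\frac{8a}q\|\cP_\Theta H\|_1-C_0\beta\|\cQ^\perp H\|_*\Big\}\le n^{-10}a .
\end{equation}
\end{lemma}

\begin{proof}
Let $N=n_1n_2$, $m=\lfloor qN/2\rfloor$, $K=\lceil15\log_2n\rceil$ and $h=K/q$. Since $qN\ge C_0\log n$, for large $C_0$ we have $m-1\ge\max\{K,qN/4\}$, and $h\nu$ is as small as we wish.

\emph{Step 1: a decomposition of $Z$.} Draw independent uniform positions $e_1,\dots,e_m$. Put $\cR_tX=NX_{e_t}E_{e_t}$ and $\cB_t=\cQ(\cI-\cR_t)$. Let $Z_0=Z$. For $1\le k\le K$, let $\mathrm{Av}$ denote the average over all ordered $k$-tuples of distinct indices in $\{1,\dots,m\}$, and set
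$$Z_k=\mathrm{Av}\,\cB_{t_k}\cdots\cB_{t_1}Z,\qquad F_k=\mathrm{Av}\,(\cI-\cR_{t_k})\cB_{t_{k-1}}\cdots\cB_{t_1}Z .$$
Let $Z_k^{(t)}$ be defined like $Z_k$, but without using the index $t$. Then $\cQ F_k=Z_k$ and $Z_{k-1}=F_k+\frac1m\sum_t\cR_tZ_{k-1}^{(t)}$. Summing over $k$ gives
\begin{equation}\label{decomp}
Z=\frac1m\sum_{k=1}^K\sum_{t=1}^m\cR_tZ_{k-1}^{(t)}+\cQ^\perp\sum_{k=1}^KF_k+Z_K .
\end{equation}

\emph{Step 2: independent batches.} Fix $k$, and put $s=2K/k\ge2$, $d=\lfloor(m-1)/k\rfloor$ and $q_k=d/N$. Then
$$q_k\ge\frac q{8k},\qquad \frac s{q_k}\le16h,\qquad (2n)^{1/s}\le n^{2/s}\le2^k .$$
Take disjoint index sets $I_1,\dots,I_k$ of size $d$, and define
$$\cD_j=\cI-\frac1d\sum_{t\in I_j}\cR_t,\qquad X_0=Z,\qquad X_j=\cQ\cD_jX_{j-1}.$$
Averaging $X_k$ and $\cD_kX_{k-1}$ over all choices of $I_1,\dots,I_k$ gives $Z_k$ and $F_k$. Averaging $X_k$ over the choices that avoid $t$ gives $Z_k^{(t)}$. By Minkowski's inequality it is enough to bound the $L^s$ norms for one choice.

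Let $X$ be a fixed matrix and $(z_e)$ a family of vectors. By (I1),
\begin{equation}\label{onestep}
\Big\|\sum_ez_e(\cD_jX)_e\Big\|_{L^s}\le C\Big(h\sum_e\|z_e\|^2X_e^2\Big)^{1/2}
+\frac{Cs}{q_k}\min\Big\{\max_e\|z_eX_e\|,\ \Big(q_k\sum_e\|z_eX_e\|^s\Big)^{1/s}\Big\}.
\end{equation}
We apply this conditionally on $X=X_{j-1}$, which is independent of $\cD_j$. We then take the $L^s$ norm over $X_{j-1}$, using Minkowski's inequality in $L^{s/2}$ for the first term.

\emph{Step 3: entries.} Let $x_j=\max_e\|(X_j)_e\|_{L^s}$. The entry $f$ of $X_j$ corresponds to $z_e=\ip{\cQ E_e}{E_f}$. Since $\|\cQ E_e\|_F^2\le2\nu$ for all $e$, we have $\sum_ez_e^2\le2\nu$ and $|z_e|\le2\nu$. Moreover
$$\frac s{q_k}\big(q_k(2\nu)^{s-1}\big)^{1/s}=s^{1/s}\Big(\frac{2\nu s}{q_k}\Big)^{1-1/s}\le C\sqrt{h\nu}.$$
So \eqref{onestep} gives $x_j\le C\sqrt{h\nu}\,x_{j-1}\le\theta x_{j-1}$ with $\theta=1/64$, if $C_0$ is large. Consequently
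\begin{equation}\label{entries}
\big\|\,\|X_j\|_\infty\big\|_{L^s}\le n^{2/s}x_j\le2^k\theta^ja .
\end{equation}

\emph{Step 4: lines.} Let $y_j$ be the maximum, over the lines of $X_j$, of the $L^s$ norm of the Euclidean length of the line. For row $i$, the vector $z_e$ is row $i$ of $\cQ E_e$. If $e$ lies in row $l$, then
$$\|z_e\|^2\le w_l:=(P_1)_{il}^2+\nu1_{l=i},\qquad\text{and}\qquad\sum_lw_l\le2\nu .$$
Columns are symmetric. For large $C_0$, \eqref{onestep} and \eqref{entries} give $y_j\le\theta(y_{j-1}+\sqrt h\,2^k\theta^{j-1}a)$. Hence
\begin{equation}\label{lines}
\big\|\,\|X_j\|_{\infty,2}\big\|_{L^s}\le(2n)^{1/s}y_j\le2^k\theta^j\big(b+j2^k\sqrt h\,a\big).
\end{equation}

\emph{Step 5: the spectral norm.} For fixed $X$, (I3) applies to $\cD_kX$ with $\sigma^2=\|X\|_{\infty,2}^2/q_k$ and $R=2\|X\|_\infty/q_k$. Integrating its tail and using $s+\log(2n)\le3K$, we obtain
$$\big\|\,\|\cD_kX\|\,\big\|_{L^s}\le Ck\big(\sqrt h\|X\|_{\infty,2}+h\|X\|_\infty\big).$$
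Together with \eqref{entries} and \eqref{lines}, this gives $\|\,\|F_k\|\,\|_{L^s}\le C16^k\theta^{k-1}\beta$.

A random variable exceeds $2^k$ times its $L^s$ norm with probability at most $2^{-ks}=4^{-K}$. So, outside an event of probability at most $(m+2)K4^{-K}\le n^{-13}$, we have for all $k\le K$ and all $t$
$$\|Z_k\|_\infty\le16^{-k}a,\qquad\|Z_k^{(t)}\|_\infty\le16^{-k}a,\qquad\|F_k\|\le C2^{-k}\beta .$$
Insert these bounds in \eqref{decomp} and use $N/m\le4/q$. It follows that
$$\Delta_0:=\sup_{\|H\|_1\le1}\Big\{\ip ZH-\frac{8a}q\sum_t|H_{e_t}|-C_0\beta\|\cQ^\perp H\|_*\Big\}$$
is at most $16^{-K}a$ outside that event. Since always $0\le\Delta_0\le a$, we get $\E\Delta_0\le2n^{-13}a$.

\emph{Step 6: the Bernoulli model.} Let $J$ be an independent binomial variable with parameters $N$ and $q$. If $J\ge m$, let $\Theta$ be a uniformly random set of size $J$ containing all the $e_t$. Otherwise let $\Theta$ be a uniformly random set of size $J$. The construction is invariant under permutations of the positions. Thus $\Theta\sim Ber(q)$, and given $\Theta$ with $|\Theta|\ge m$, each $e_t$ is uniform on $\Theta$. In that case $\E[\sum_t|H_{e_t}|\mid\Theta]\le\|\cP_\Theta H\|_1$, so the supremum in \eqref{sample} is at most $\E[\Delta_0\mid\Theta]$. The event $J<m$ has probability at most $e^{-qN/8}\le n^{-13}$, and on it the supremum is at most $a$. This proves \eqref{sample}.
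\end{proof}

To handle all error matrices at once, we reduce to errors with random signs. The second half of the following proof is the contraction principle \cite{LT}, in the form used in \cite{MZ}. Its use for sampling $\ell_1$ norms goes back to \cite{Tal}.

\begin{lemma}\label{lem:signs}
Let the $\chi_e$ be independent and centred, with $|\chi_e|\le2$ and $\E|\chi_e|=4\eta$. Let $\Xi$ be as in (I4). For every continuous function $B$,
$$\E\sup_{\|H\|_1\le1}\Big\{B(H)+\sum_e\chi_e|H_e|\Big\}\le\E\sup_{\|H\|_1\le1}\big\{B(H)+2\ip\Xi H\big\}.$$
\end{lemma}

\begin{proof}
Given $\chi$, independently let $\Xi_e=\mathrm{sgn}(\chi_e)$ with probability $|\chi_e|/2$, and $\Xi_e=0$ otherwise. Then $\Xi$ has the required law and $\E[2\Xi_e\mid\chi]=\chi_e$. By Jensen's inequality we may replace $\chi_e$ by $2\Xi_e$.

Now condition on the support of $\Xi$, and remove the absolute values one position at a time. If $B'$ collects all the other terms, the average over the sign at $e$ is
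$$\tfrac12\sup_{H,H'}\big\{B'(H)+B'(H')+2|H_e|-2|H'_e|\big\}\le\tfrac12\sup_{H,H'}\big\{B'(H)+B'(H')+2|H_e-H_e'|\big\}.$$
By symmetry in $H$ and $H'$, the last absolute value can be dropped. The result is the average over the sign with $H_e$ in place of $|H_e|$.
\end{proof}

We can now prove the sufficient condition.

\begin{theorem}\label{thm:suff}
There is $c\in(0,1/2]$, depending only on $\rho_s$, with the following property. Let $\tau\in(0,\infty]$, and assume that $\lambda>0$ and some $Y\in\cG_\tau$ satisfy
\begin{equation}\label{cond}
\lambda\big(\sqrt{np\rho}+\log n\big)\le c,\qquad\|Y\|_\infty\le c\lambda p,\qquad\|Y\|_{\infty,2}\le c\sqrt{p/\log n}.
\end{equation}
Then, with probability at least $1-n^{-8}$, the pair $(M,S_0)$ is the unique solution of \eqref{scvx} simultaneously for all $S_0$ supported in $\Omega$ with $\|S_0\|_\infty\le\varepsilon\lambda\tau$.
\end{theorem}

\begin{proof}
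Write $\ell=\log n$, and take $\cQ$ from Lemma \ref{lem:enlarge}. Its leverage is at most $\nu:=4c^2p/\ell$. Since $P_1\ne0$, we have $\nu\ge1/n$. Put $\kappa=\varepsilon p(\rho+1/n)\le\varepsilon p$. We show that, with the stated probability, every $H$ satisfies
\begin{equation}\label{key}
\ip YH+\tfrac14\|\cQ^\perp H\|_*+\lambda\|\cP_\Gamma H\|_1-(1+\varepsilon)\lambda\|\cP_\Omega H\|_1\ge\tfrac12\lambda\kappa\|H\|_1 .
\end{equation}
This implies the theorem. Indeed, the feasible points are $(M+H,S_0-\cP_OH)$. At such a point the objective exceeds its value at $(M,S_0)$ by at least
$$g_\tau(H)+\lambda\|\cP_\Gamma H\|_1-\big(\lambda+\|S_0\|_\infty/\tau\big)\|\cP_\Omega H\|_1 ,$$
which is positive for $H\neq0$ by Lemma \ref{lem:enlarge} and \eqref{key}.

\emph{Step 1: splitting the sample.} Let $\Theta\sim Ber(\varepsilon p)$. Independently, form disjoint sets $\Omega_1$ and $\Gamma_1$ by placing each position in them with probabilities
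$$\frac{\rho p}{1-\varepsilon p}\qquad\text{and}\qquad\frac{(1-\rho-\varepsilon)p}{1-\varepsilon p}$$
respectively. Then $\Omega=\Omega_1\setminus\Theta$ and $\Gamma=\Gamma_1\cup\Theta$ have the correct joint law. Choose $t\ge0$ so that
$$\chi_e=t1_{e\in\Gamma_1}-(1+\varepsilon)1_{e\in\Omega_1}-\kappa$$
is centred. Since $2\rho+3\varepsilon\le1$,
$$t\le\frac{(1+\varepsilon)\rho+\varepsilon}{1-\rho-\varepsilon}\le1-\varepsilon .$$
Therefore
\begin{equation}\label{dom}
1_{e\in\Gamma}-(1+\varepsilon)1_{e\in\Omega}\ge\varepsilon1_{e\in\Theta}+\chi_e+\kappa .
\end{equation}
Also $|\chi_e|\le2$ and $\eta:=\frac14\E|\chi_e|=\frac12\E(\chi_e)_-\le2p(\rho+1/n)\le2p$. By \eqref{dom} and homogeneity, \eqref{key} holds whenever the nonnegative variable
$$\Delta=\sup_{\|H\|_1\le1}\Big\{-\ip YH-\tfrac14\|\cQ^\perp H\|_*-\varepsilon\lambda\|\cP_\Theta H\|_1-\lambda\sum_e\chi_e|H_e|\Big\}$$
is at most $\lambda\kappa/2$. Apply Lemma \ref{lem:signs} to $-\chi$, conditionally on $\Theta$. This gives
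\begin{equation}\label{afterc}
\E\Delta\le\E\sup_{\|H\|_1\le1}\Big\{\ip{2\lambda\Xi-Y}H-\varepsilon\lambda\|\cP_\Theta H\|_1-\tfrac14\|\cQ^\perp H\|_*\Big\},
\end{equation}
with $\Xi$ independent of $\Theta$.

\emph{Step 2: bounds on $\Xi$.} With probability at least $1-n^{-10}$,
\begin{equation}\label{xi}
\begin{gathered}
\|\Xi\|\le C(\sqrt{n\eta}+\ell),\qquad\|\cQ\Xi\|_\infty\le C\big(\sqrt{\eta\nu\ell}+\nu\ell\big),\\
\|\cQ\Xi\|_{\infty,2}\le C\big(\sqrt\nu(\sqrt{n\eta}+\ell)+\sqrt{\eta\ell}\big).
\end{gathered}
\end{equation}
The first bound is (I4). The second is the scalar case of (I2), with $\sigma^2=4\eta\nu$ and $R=2\nu$, and a union bound. For the third, row $i$ of $\cQ\Xi$ has length at most $\sqrt\nu\|\Xi\|$ plus the length of row $i$ of $\Xi P_2$. The latter row is a sum of independent centred vectors, and its expected length is at most $\sqrt{2\eta n\nu}$. We apply (I2) to it with $\sigma^2=2\eta$ and $R=\sqrt\nu$. Columns are symmetric.

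\emph{Step 3: conclusion.} Fix $\Xi$ satisfying \eqref{xi}, and put $Z=2\lambda\cQ\Xi-Y$. By \eqref{cond} we have $\lambda(\sqrt{n\eta}+\ell)\le Cc$ and $\lambda\sqrt{\eta\ell}\le Cc\sqrt{p/\ell}$. With $\nu\ell=4c^2p$, this yields
$$\lambda\|\Xi\|\le Cc,\qquad\|Z\|_\infty\le Cc\lambda p,\qquad\|Z\|_{\infty,2}\le Cc\sqrt{p/\ell}.$$
Moreover,
$$\ip{2\lambda\Xi-Y}H\le\ip ZH+2\lambda\|\Xi\|\,\|\cQ^\perp H\|_* .$$
We use Lemma \ref{lem:sample} with $q=\varepsilon p$. In its notation, $8a/q\le Cc\lambda/\varepsilon$ and $\beta\le Cc/\varepsilon$. If $c$ is small enough in terms of $\varepsilon$, then
$$q\ge C_0\nu\ell,\qquad 8a/q\le\varepsilon\lambda,\qquad C_0\beta+2\lambda\|\Xi\|\le\tfrac14 .$$
So the expectation over $\Theta$ of the supremum in \eqref{afterc} is at most $n^{-10}a\le n^{-10}\lambda$. When \eqref{xi} fails, the supremum is still at most $3\lambda$. Hence $\E\Delta\le4\lambda n^{-10}$.

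Finally, $\nu\ge1/n$ gives $\kappa\ge\varepsilon p/n\ge\varepsilon\ell/(4c^2n^2)\ge8/n^2$ for small $c$. By Markov's inequality, $\Delta>\lambda\kappa/2$ has probability at most $n^{-8}$.
\end{proof}

Each hypothesis of Theorem \ref{thm:suff} has a necessary counterpart, even if only one error matrix and its negative have to be corrected.

\begin{theorem}\label{thm:nec}
Fix $\lambda>0$ and $\tau\in(0,\infty]$, and let $p_0=p(1-\rho)$. Let $\mathcal E$ be the event that, for some $S_0$ with support exactly $\Omega$, both pairs $(M,\pm S_0)$ solve \eqref{scvx} for their respective data. Suppose that $\mathcal E$ has probability $\pi>0$. Then some $Y\in\cG_\tau$ satisfies
$$\|Y\|_\infty\le\lambda p_0/\pi,\qquad(\pi-p_0)\|Y\|_{\infty,2}^2\le p_0 .$$
Moreover, every such $S_0$ satisfies $\|\lambda\,\mathrm{sgn}(S_0)+\frac1\tau S_0\|_{\infty,2}\le1$.
\end{theorem}

\begin{proof}
On $\mathcal E$, choose certificates $\Lambda^\pm$ as in \eqref{kkt}. The matrix $(\Lambda^+-\Lambda^-)/2$ has spectral norm at most one, and it equals $\lambda\,\mathrm{sgn}(S_0)+\frac1\tau S_0$ on $\Omega$. This proves the last claim.

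The matrix $\Lambda=(\Lambda^++\Lambda^-)/2$ lies in $\cG_\tau$, is supported in $\Gamma$, and has $\|\Lambda\|_\infty\le\lambda$. Let $Y=\E[\Lambda\mid\mathcal E]$, which lies in $\cG_\tau$ by convexity. Given $\mathcal E$, each position belongs to $\Gamma$ with probability at most $p_0/\pi$. This bounds $\|Y\|_\infty$, and by the Cauchy--Schwarz inequality it gives
\begin{equation}\label{cs}
Y_e^2\le\frac{p_0}\pi\,\E[\Lambda_e^2\mid\mathcal E].
\end{equation}
Let $G=UV^*+\frac1\tau M$, and let the subscript $i$ denote a line. By orthogonality, $\|\Lambda_i\|^2\le\|G_i\|^2+1\le\|Y_i\|^2+1$. Summing \eqref{cs} along the line gives $\pi\|Y_i\|^2\le p_0(\|Y_i\|^2+1)$.
\end{proof}

If errors with symmetric random signs are corrected with probability $1-\delta$, then $\pi\ge1-2\delta$. Suppose that $\pi-p_0$ is bounded below and that $np\rho\ge\log^2n$. Then the three conditions \eqref{cond} are necessary up to constants and the factor $\sqrt{\log n}$ in the last one. For errors of equal magnitude and $\lambda\asymp1/\sqrt{np\rho}$, the bound on $\|S_0\|_\infty$ is also necessary up to a constant.

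For the convex program none of these restrictions is needed, and the threshold is described by one number.

\begin{theorem}\label{thm:threshold}
Let $M$ be any nonzero matrix. There is $C_1$, depending only on $\rho_s$, such that the following hold.

(a) Assume that some $Y\in\partial\|M\|_*$ satisfies
\begin{equation}\label{rate}
p\ge C_1\big(\|Y\|_{\infty,2}^2\log n+\rho n\|Y\|_\infty^2\big),
\end{equation}
as is the case when $p\ge2C_1\Phi_\rho(M)\log n$. Let $\lambda=c/(\sqrt{np\rho}+\log n)$. Then, with probability at least $1-n^{-8}$, the pair $(M,S_0)$ is the unique solution of \eqref{cvx} for all $S_0$ supported in $\Omega$.

(b) Assume that $p<\Phi_\rho(M)/260$. Then, with probability greater than $1/2$, there is no $\lambda>0$ and no $S_0$ with support exactly $\Omega$ for which $(M,S_0)$ solves \eqref{cvx}.
\end{theorem}

\begin{proof}
(a) If $\|Y\|_\infty>\|UV^*\|_\infty$, replace $Y$ by $UV^*$. By \eqref{lev} this preserves \eqref{rate}, and in either case we now have $\|Y\|_\infty\le\|Y\|_{\infty,2}^2$. Therefore
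$$\|Y\|_\infty\big(\sqrt{np\rho}+\log n\big)\le p/\sqrt{C_1}+p/C_1 .$$
So \eqref{cond} holds with $C_1=4/c^4$, and Theorem \ref{thm:suff} applies with $\tau=\infty$.

(b) Suppose that such $\lambda$ and $S_0$ exist with probability at least $1/2$. On that event choose $\Lambda$ as in \eqref{kkt}. Then $\|\Lambda\|\le1$, $\|\Lambda\|_\infty\le\lambda$, and $|\Lambda_e|=\lambda$ on $\Omega$. We claim that
$$np\rho\|\Lambda\|_\infty^2\le16$$
on a subevent $\mathcal E$ of probability at least $1/4$. This is clear if $np\rho\le16$. Otherwise, by Chebyshev's inequality, a fixed line of length $n$ contains at least $np\rho/2$ positions of $\Omega$ with probability at least $3/4$. When it does, $\lambda^2np\rho/2\le\|\Lambda\|^2\le1$, which proves the claim.

Let $Y=\E[\Lambda\mid\mathcal E]\in\partial\|M\|_*$. Given $\mathcal E$, each position is observed with probability at most $4p$. Hence $\rho n\|Y\|_\infty^2\le256p$. As in \eqref{cs}, $Y_e^2\le4p\,\E[\Lambda_e^2\mid\mathcal E]$, so $\|Y\|_{\infty,2}^2\le4p$. Thus $\Phi_\rho(M)\le260p$, a contradiction.
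\end{proof}

The logarithm in (a) cannot be removed. The $n\times n$ all-ones matrix has $\Phi_\rho\le2/n$, but observing all its rows requires $p\gtrsim(\log n)/n$.

Taking $Y=UV^*$ in \eqref{rate} and using \eqref{lev}, we obtain a bound that involves only the standard incoherence.

\begin{corollary}\label{cor:std}
Let $n_1=n_2=n$ and let Assumption \ref{inc}(a) hold. Then the conclusion of Theorem \ref{thm:threshold}(a) holds whenever $np\ge C_1(\mu r\log n+\rho\mu^2r^2)$.
\end{corollary}

Thus the optimal sampling rate of Theorem \ref{thm:mc} already tolerates a fraction $\min\{\rho_s,(\log n)/(\mu r)\}$ of gross errors.

\subsection{The robust principal component analysis problem}

Now let $p=1$, and define
$$\lambda_0(M)=\min\{\|Y\|_\infty:\ Y\in\partial\|M\|_*\}.$$
By \eqref{kkt}, this is the least $\lambda$ for which $(M,0)$ solves \eqref{cvx} with the \emph{uncorrupted} input $D=M$. The behaviour of the program on this single input decides whether it is robust.

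\begin{corollary}\label{cor:rpca}
Let $p=1$.

(a) If $\lambda_0(M)\le c^2/(3\sqrt{n\log n})$ and $\lambda=c/(2\sqrt n)$, then with probability at least $1-n^{-8}$ the pair $(M,S_0)$ is the unique solution of \eqref{cvx} for all $S_0$ supported in $\Omega$.

(b) If $\rho>0$ and $\lambda_0(M)>1/\sqrt{\rho n}$, then $(M,S_0)$ does not solve \eqref{cvx} for any $\lambda$ and any $S_0$ with at least $\rho n_1n_2$ nonzero entries.
\end{corollary}

\begin{proof}
For (a), the minimizer $Y$ has $\|Y\|_{\infty,2}\le\sqrt n\,\lambda_0(M)$, so \eqref{cond} holds. For (b), some line of $S_0$ has at least $\rho n$ nonzero entries. A certificate \eqref{kkt} would give $\lambda^2\rho n\le1$ and $\lambda_0(M)\le\lambda$.
\end{proof}

We turn to the choice of $\tau$. Define
$$\tau_0(M,S_0)=\inf\Big\{\tau>0:\ \big\|Y+\tfrac1\tau(M-S_0)\big\|_\infty\le\lambda\ \text{ for some }Y\in\partial\|M\|_*\Big\}.$$

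\begin{theorem}\label{thm:tau}
Let $p=1$ and $\rho>0$, and assume that \eqref{cond} holds for some $Y\in\partial\|M\|_*$. With probability at least $1-n^{-8}$, the following is true for all $S_0$ supported in $\Omega$. The pair $(M,S_0)$ does not solve \eqref{scvx} if $\tau<\tau_0(M,S_0)$, and it is the unique solution if
$$\tau>\frac4{\varepsilon\rho}\,\tau_0(M,S_0).$$
Moreover, $\tau_0(M,S_0)\le2\|M-S_0\|_\infty/\lambda$.
\end{theorem}

\begin{proof}
The first claim follows from \eqref{kkt}, and the last from $\|Y\|_\infty\le\lambda/2$. The case $\tau=\infty$ is Theorem \ref{thm:suff}.

For finite $\tau$, put $\delta=\varepsilon\rho/4$ and work on the event \eqref{key}. By Lemma \ref{lem:enlarge},
$$(1-\delta)g_\infty(H)\ge\ip YH+\tfrac14\|\cQ^\perp H\|_*-\delta\lambda\|H\|_1 .$$
Since $\kappa/2\ge2\delta$, inequality \eqref{key} gives
\begin{equation}\label{compare}
g_\infty(H)+\lambda\|\cP_\Gamma H\|_1-\lambda\|\cP_\Omega H\|_1\ge\delta\big(g_\infty(H)+\lambda\|H\|_1\big).
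\end{equation}
By convexity, the values of $1/\tau$ that satisfy the constraint in the definition of $\tau_0$ form an interval, and this interval contains $0$. So if $\delta\tau>\tau_0$, some $Y'\in\partial\|M\|_*$ has $\|Y'+\frac1{\delta\tau}(M-S_0)\|_\infty\le\lambda$. Pairing with $H$ gives
\begin{equation}\label{pair}
\tfrac1\tau\ip{M-S_0}H\ge-\delta\big(g_\infty(H)+\lambda\|H\|_1\big).
\end{equation}
The increase of the objective from $(M,S_0)$ to $(M+H,S_0-H)$ is at least the sum of the left sides of \eqref{compare} and \eqref{pair}, plus $\|H\|_F^2/\tau$. It is therefore positive for $H\ne0$.
\end{proof}

For fixed $\rho$ and $\lambda\asymp1/\sqrt n$, it is thus enough to take $\tau$ of order $\sqrt n$ times the dynamic range of the entries. The Frobenius norm in Theorem \ref{thm:zccz} is not needed. By the last claim of Theorem \ref{thm:nec}, this order cannot be lowered if all errors of that magnitude are to be corrected.

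\subsection{Examples}

Here $n_1=n_2=n$, and constants may depend on $\rho_s$.

\paragraph{Cluster matrices.}
Let $M$ be block diagonal with $r$ all-ones blocks of size $n/r$. If $u$ is the normalized indicator of a block, every subgradient satisfies $u^*Yu=1$, so $\|Y\|_\infty\ge r/n$. Together with \eqref{lev}, this shows that $UV^*$ is optimal in \eqref{Phi} and that
$$\Phi_\rho(M)=(r+\rho r^2)/n .$$
When $\rho r\ge\log n$, Theorem \ref{thm:threshold} gives the threshold $p\asymp\rho r^2/n$ with no logarithmic gap. So the second term in Corollary \ref{cor:std} is needed.

\paragraph{Positive semidefinite matrices.}
Let $M\succeq0$ and $\alpha=r/n\le1/2$. Assume that
\begin{equation}\label{psd}
\|UU^*-\alpha I\|_\infty\le\mu_1\sqrt r/n .
\end{equation}
This is the part of the strong incoherence property of \cite{CT} that does not involve $UV^*$. We cancel the diagonal by a normal component, a device also used in \cite{SCPW}:
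$$Y=UU^*-\frac\alpha{1-\alpha}(I-UU^*)=\frac{UU^*-\alpha I}{1-\alpha}\in\partial\|M\|_* .$$
Then $\|Y\|_\infty\le2\mu_1\sqrt r/n$ and $\|Y\|_{\infty,2}^2\le\nu(M)+4\alpha^2\le(3r+\mu_1\sqrt r)/n$.

Suppose now that the column space is uniformly random and that $r\ge\log n$. For a fixed unit vector $x$, chi-square tail bounds give $|\|U^*x\|^2-\alpha|\le C\sqrt{r\log n}/n$ with probability at least $1-n^{-12}$. Apply this to the coordinate vectors and to their normalized pairwise sums and differences. We obtain \eqref{psd} with $\mu_1=C\sqrt{\log n}$, and \eqref{rate} gives the following.

\begin{corollary}
Let $M\succeq0$ have a uniformly random column space of dimension $r$, independent of the sample, where $\log n\le r\le n/2$. If $p\ge Cr(\log n)/n$, then with probability at least $1-2n^{-8}$ the program \eqref{cvx}, with $\lambda$ as in Theorem \ref{thm:threshold}, recovers $M$ for all $S_0$ supported in $\Omega$. In particular, RPCA is exact up to rank of order $n/\log n$.
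\end{corollary}

\paragraph{Heavy-tailed factors.}
Let $\nu=\nu(M)$ and $\nu_0\le\nu$. Obtain $U_0$ and $V_0$ from $U$ and $V$ by setting to zero the rows of squared norm larger than $\nu_0$. Assume that $U_0^*U_0\succeq I/2$ and $V_0^*V_0\succeq I/2$. Put $\hat U=U_0(U_0^*U_0)^{-1}$, and define $\hat V$ likewise. Then $U^*(\hat U-U)=0$ and $(\hat U-U)^*(\hat U-U)=(U_0^*U_0)^{-1}-I\preceq I$. Hence
$$Y=UV^*-(\hat U-U)(\hat V-V)^*=\hat UV^*+U\hat V^*-\hat U\hat V^*\in\partial\|M\|_* .$$
No row of $\hat U-U$ is longer than the corresponding row of $U$, and the same holds for $V$. So the first expression gives $\|Y\|_{\infty,2}\le2\sqrt\nu$. The rows of $\hat U$ and $\hat V$ have length at most $2\sqrt{\nu_0}$, so the second gives $\|Y\|_\infty\le8\sqrt{\nu\nu_0}$. Therefore
$$\nu\le\Phi_\rho(M)\le4\nu+64\rho n\nu\nu_0 .$$
When $\nu_0=O(1/n)$, a constant fraction of errors changes $\Phi_\rho$ only by a constant factor.

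For instance, let $M=xy^*$, where the coordinates of $x$ and $y$ are independent Pareto variables with tail index $\gamma\in(2,4)$. The variance is finite, so by the law of large numbers we may take $\nu_0=O(1/n)$. Also $\nu$ is typically of order $n^{2/\gamma-1}$. The threshold is therefore $n^{1+2/\gamma}$ entries, up to a logarithm. Here $n\|UV^*\|_\infty^2$ is of order $n^{4/\gamma-1}\gg1$, so joint incoherence gives no guarantee even when all entries are observed.

\section{Conclusion}

Exact recovery from incomplete and corrupted entries is decided by whether the objective has a subgradient at $M$ with small lines and small entries. For the convex program this determines the sampling threshold of every matrix within a factor $O(\log n)$, at every corruption rate bounded away from $1/2$. For the strongly convex program it gives corresponding sufficient and necessary conditions, and it locates the critical $\tau$ in RPCA. Joint incoherence amounts to testing the single subgradient $UV^*$, which can lose a polynomial factor.

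These results concern the programs \eqref{cvx} and \eqref{scvx}, and the lower bounds say nothing about other algorithms. The logarithm in Theorem \ref{thm:threshold} is needed for some matrices, and we have not determined exactly which. It would also be interesting to know whether $\Phi_\rho(M)$ is comparable to $\nu(M)$, at every rank, whenever the singular spaces of $M$ contain no nearly sparse vector.

\end{document}
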